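# Multiple-Instance Learning Is Complete for Learning Problems That Tolerate Gaussian Weight Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning problems can be reduced to Multiple-Instance Learning (MIL) and then inherit its generalization bound. Suehiro and Takimoto asked which problems are reducible, and for which class MIL is complete. We answer this question for approximate reductions, measured by the generalization bound they deliver. A problem reduces to linear MIL at polynomial cost if and only if it has a parametrization of polynomial norm that tolerates standard Gaussian weight noise. For example, every neural network with Gaussian weight noise reduces to linear max-pooling MIL on the same weights, with bags whose size does not depend on depth, width or activation functions. When arbitrary Lipschitz pooling is allowed, the optimal cost lies between the optimal squared norm and its square. We show that both ends are attained.

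## 1 Introduction

This paper asks how far reductions to MIL can reach. Suehiro and Takimoto [2022] reduced multi-class, multi-label, multi-task and ranking problems to MIL, and obtained generalization bounds for all of them from the bound of Sabato and Tishby [2012]. They suggested that MIL is complete for some class of learning problems and left the description of that class open.

The losses in their examples are already maxima or averages of transformed linear scores. We show that no such structure is needed. Take any predictor with weights $w$ and any bounded loss, and add standard Gaussian noise to the weights. On the ball $\|w\|\le R$, the expected loss of an example is then, up to error $\varepsilon$, the loss of a bag in linear MIL. The norms and the logarithm of the bag size are polynomial in $R/\varepsilon$ and depend on nothing else. Conversely, every problem reducible to MIL has such a noisy parametrization.

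The cost of the reduction is essential to the question. Every finite class reduces to MIL with large enough bags, and a standard kernel expansion represents a noisy predictor at cost $e^{R^2}$. Our reductions have cost polynomial in $R$, which is impossible with single instances.

Our contributions are the following.

- We characterize the MIL-reducible problems and prove that MIL is complete for them (Theorem 1).
- We reduce empirical risk minimization for every Gaussian-smoothed loss to the linear multiple-instance SVM (Theorem 2).
- We prove that the quadratic relation in the characterization is optimal, whatever parametrization the reduction uses (Theorem 3).
- We show that $\ell_1$-margin classification is learnable from exponentially fewer examples than the cost of any reduction to MIL (Theorem 4).

The lower bounds are proved in the appendix.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$. The Euclidean ball of radius $R$ in $\mathbb R^d$ is $\mathbb B_R$, and $g$ is a standard Gaussian vector. The letters $C,c$ denote positive absolute constants. The dimension $d$ is finite and arbitrary.

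A learning problem $(\mathcal H,\ell)$ assigns a loss $\ell(z,h)\in[0,1]$ to each example $z=(x,y)$ and each hypothesis $h\in\mathcal H$. We use the MIL formulation of Suehiro and Takimoto [2022] with affine scores.

**Definition 1 (Standard MIL).** The weights range over a set $W\subseteq\mathbb B_{C_1}$. An instance is a pair $(v,b)\in\mathbb B_{C_2}\times\mathbb R$. A bag $x'$ has at most $r$ instances and a label $y'\in\{-1,1\}$. Its loss is
$$\ell'(x',y',w)=f_1\Big(y'\,\Psi_p\big(\{f_2(\langle w,v\rangle+b)\mid (v,b)\in x'\}\big)\Big).$$
Here $f_1:\mathbb R\to[0,1]$ is $a_1$-Lipschitz, $f_2:\mathbb R\to[-1,1]$ is $a_2$-Lipschitz, and $\Psi_p(s_1,\dots,s_m)=(\frac1m\sum_j(s_j+1)^p)^{1/p}-1$ for $p\ge1$, with $\Psi_\infty=\max$. With $B=\max\{1,a_1a_2C_1C_2\}$, the *cost* of the problem is $B^2(1+\ln r)$.

Up to logarithmic factors, the Sabato–Tishby bound on the Rademacher complexity is $B(1+\ln r)/\sqrt n$. It is therefore small once $n$ exceeds a polynomial in the cost.

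**Definition 2 (Pooled MIL).** A labeled bag consists of $v_1,\dots,v_r\in\mathbb B_{C_2}$ and a function $\psi:\mathbb R^r\to[0,1]$ that is $1$-Lipschitz in the maximum norm. The loss of $w\in W\subseteq\mathbb B_{C_1}$ is $\psi(\langle w,v_1\rangle,\dots,\langle w,v_r\rangle)$. The cost is $B^2(1+\ln r)$ with $B=\max\{1,C_1C_2\}$.

The function $\Psi_p$ is $1$-Lipschitz in the maximum norm. Multiplying each $v$ by $a_1a_2$ therefore turns a standard problem into a pooled problem of the same cost.

## 3 Approximate reduction scheme

**Definition 3 ($\varepsilon$-reduction).** An $\varepsilon$-reduction from $(\mathcal H,\ell)$ to a MIL problem consists of a randomized map $\alpha$ from examples to labeled bags and a surjection $\beta:W\to\mathcal H$, such that
$$\big|\mathbb E\,\ell'(\alpha(z),w)-\ell(z,\beta(w))\big|\le\varepsilon\qquad\text{for all }z\text{ and all }w\in W.$$
Let $\mathrm{MIL}_\varepsilon$ and $\mathrm{Pool}_\varepsilon$ be the infimum of the cost over $\varepsilon$-reductions to standard and to pooled MIL, respectively.

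The ERM-reduction of Suehiro and Takimoto has $\varepsilon=0$ and a deterministic $\alpha$. We add surjectivity because, without it, every problem reduces with $W$ a single point. We treat running time separately: the main construction runs in time polynomial in the size of the bags, while the lower bounds allow unlimited time.

Under an $\varepsilon$-reduction, the risks of $w$ and $\beta(w)$ differ by at most $\varepsilon$ for every data distribution. A MIL learner with excess risk $\delta$ thus gives a learner for $(\mathcal H,\ell)$ with excess risk at most $\delta+2\varepsilon$.

## 4 Completeness of MIL

### 4.1 Flat problems

**Definition 4 (Flat parametrization).** An $\varepsilon$-flat parametrization of radius $R\ge1$ consists of a set $W\subseteq\mathbb B_R$, a surjection $\beta:W\to\mathcal H$, and measurable functions $T_z:\mathbb R^d\to[0,1]$, such that
$$\big|\mathbb E\,T_z(w+g)-\ell(z,\beta(w))\big|\le\varepsilon\qquad\text{for all }z\text{ and all }w\in W.$$
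Let $\mathrm{Flat}_\varepsilon$ be the infimum of $R^2$.

Typically $T_z(u)$ is the loss on $z$ of a model with weights $u$. No continuity is assumed. Since $\mathrm{KL}(N(w,I)\,\|\,N(0,I))=\|w\|^2/2$, the quantity $\mathrm{Flat}_\varepsilon$ measures the best uniform complexity term available to a PAC-Bayes bound with spherical Gaussian weight noise.

### 4.2 Main results

**Theorem 1 (Characterization).** For every learning problem and every $0<\varepsilon\le1/2$, we have $\mathrm{Pool}_\varepsilon\le\mathrm{MIL}_\varepsilon$ and

1. $\mathrm{Flat}_{2\varepsilon}\le 2\varepsilon^{-2}\,\mathrm{Pool}_\varepsilon$;
2. $\mathrm{Pool}_{2\varepsilon}\le C\,\mathrm{Flat}_\varepsilon\,\big(\mathrm{Flat}_\varepsilon+\ln(1/\varepsilon)\big)$;
3. $\mathrm{MIL}_{2\varepsilon}\le C\varepsilon^{-8}\,\mathrm{Flat}_\varepsilon^3\,\big(\mathrm{Flat}_\varepsilon+\ln(1/\varepsilon)\big)$.

Consider sequences of problems indexed by a capacity parameter $t\ge1$, which need not be related to any dimension. Let $\mathcal C$ be the class of sequences with $\mathrm{Flat}_\varepsilon\le\mathrm{poly}(t/\varepsilon)$.

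**Corollary 1 (Completeness).** A sequence belongs to $\mathcal C$ if and only if $\mathrm{MIL}_\varepsilon\le\mathrm{poly}(t/\varepsilon)$. In particular, standard MIL of cost $t$ belongs to $\mathcal C$, and every member of $\mathcal C$ reduces to standard MIL at polynomial cost.

Parts 2 and 3 of Theorem 1 follow from a representation theorem for smoothed functions. Write
$$\mathrm{hinge}(x',y',w)=\Big(1-y'\max_{(v,b)\in x'}(\langle w,v\rangle+b)\Big)_+$$
for the loss of the multiple-instance SVM [Andrews et al., 2003].

**Theorem 2 (Representation by bags).** Let $T:\mathbb R^d\to[0,1]$ be measurable, and let $F(w)=\mathbb E\,T(w+g)$. Let $R\ge1$, $0<\varepsilon\le1/2$ and $Q=R^2+\ln(1/\varepsilon)$.

**(a)** There is a pooled bag with $\|v_j\|\le1$ and $\ln r\le CQ$ whose loss is within $\varepsilon$ of $F$ on $\mathbb B_R$.

**(b)** There are bags $x^+,x^-$ with $\|v\|\le1$ and $\ln r\le CR^2Q/\varepsilon^2$ such that
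$$\left|\frac{\mathrm{hinge}(x^+,1,w)+\mathrm{hinge}(x^-,-1,w)-2}{\zeta}-F(w)\right|\le\varepsilon\qquad(w\in\mathbb B_R).$$
The number $\zeta\ge c\varepsilon^2/R^2$ depends only on $R$ and $\varepsilon$.

**(c)** There is a standard MIL problem, independent of $T$, with $W=\mathbb B_R$, $p=\infty$, $B\le CR^2/\varepsilon^3$ and $\ln r\le CR^2Q/\varepsilon^2$, and there is a random bag $x'$ such that
$$\mathbb E\,|\ell'(x',1,w)-F(w)|\le\varepsilon\qquad(w\in\mathbb B_R).$$
The bag can be sampled with $\mathrm{poly}(d,r)$ arithmetic operations, random draws and evaluations of $T$.

### 4.3 Construction of the bags

We first find finitely many linear scores that control $F$ on the whole ball. Split the noise into two halves and set
$$F_1(u)=\mathbb E\,T(u+g/\sqrt2),\qquad q(u)=\nabla F_1(u)=\sqrt2\,\mathbb E\big[g\,T(u+g/\sqrt2)\big].$$
For a unit vector $a$, we have $\langle q(u),a\rangle\le\sqrt2\,\mathbb E\langle g,a\rangle_+<1$. Hence $\|q(u)\|\le1$. Moreover,
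$$\nabla F(w)=\mathbb E\,q(w+g/\sqrt2).\tag{1}$$

**Lemma 1.** Let $R\ge1$, $0<\eta<1$ and $m=\lceil256R^4e^{4R^2}\eta^{-6}\rceil$. Draw $V_1,\dots,V_m$ independently from $N(0,I/2)$, and put $q_j=q(V_j)$. With probability at least $1-\eta$,
$$|F(w)-F(w')|\le\max_{j\in[m]}|\langle q_j,w-w'\rangle|+\eta\qquad\text{for all }w,w'\in\mathbb B_R.\tag{2}$$

*Proof.* Let $V\sim N(0,I/2)$ and $\phi_{u,a}(V)=(\langle q(V),u\rangle-a)_+$. Define
$$D=\sup_{\|u\|\le2R,\ 0\le a\le2R}\Big(\mathbb E\,\phi_{u,a}(V)-\frac1m\sum_j\phi_{u,a}(V_j)\Big)\ \ge0.$$
Symmetrization and the contraction inequality give $\mathbb ED\le8R/\sqrt m$ [Mohri et al., 2018]. By Markov's inequality, $D\le8R/(\eta\sqrt m)$ with probability at least $1-\eta$. Assume that this holds.

Let $u=w-w'$ and $a=\max_j|\langle q_j,u\rangle|$. Then $\phi_{u,a}$ vanishes at every $V_j$ and takes values in $[0,2R]$. Consequently $\mathbb E\,\phi_{u,a}(V)^2\le2RD$.

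For $w_0\in\mathbb B_R$, the density of $N(w_0,I/2)$ with respect to $N(0,I/2)$ has second moment $e^{2\|w_0\|^2}$. By (1) and the Cauchy–Schwarz inequality,
$$\langle\nabla F(w_0),u\rangle\le a+\mathbb E\,\phi_{u,a}(w_0+V)\le a+e^{R^2}\sqrt{2RD}\le a+\eta.$$
Integrate along the segment from $w'$ to $w$, and then exchange $w$ and $w'$. ∎

Next we build a bag in which every nearly maximal instance carries the value of $F$.

**Lemma 2.** Let $1/\eta\ge2$ be an integer. Let $m$ be the number in Lemma 1 for radius $3R$, and put $r=(2m+1)^{\lfloor2R^2/\eta^2\rfloor}$. There are at most $r$ triples $(v_\pi,b_\pi,\lambda_\pi)$, with $\|v_\pi\|\le3R$ and $\lambda_\pi\in\{0,\eta,\dots,1\}$, that have the following property. For every $w\in\mathbb B_R$, the scores $s_\pi(w)=\langle w,v_\pi\rangle+b_\pi$ satisfy $|s_\pi(w)|\le9R^2$, and
$$s_\pi(w)\ge\max_{\pi'}s_{\pi'}(w)-\eta^2\quad\Longrightarrow\quad|\lambda_\pi-F(w)|\le6\eta.\tag{3}$$
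A randomized algorithm finds such triples in $\mathrm{poly}(d,r)$ steps with probability at least $1-3\eta$.

*Proof.* Take vectors $q_1,\dots,q_m\in\mathbb B_1$ for which (2) holds on $\mathbb B_{3R}$ with $2\eta$ in place of $\eta$. They exist by Lemma 1. For a word $\pi=(u_1,\dots,u_k)$ over the alphabet $\{\pm q_j\}$, possibly empty, define
$$v_\pi=\eta\sum_{i=1}^ku_i,\qquad b_\pi=-\tfrac12\big(\|v_\pi\|^2+k\eta^2\big).$$
Then
$$s_\pi(w)=\tfrac12\big(\|w\|^2-\|w-v_\pi\|^2-k\eta^2\big).$$

Fix $w\in\mathbb B_R$. Call a word *good* if its score is within $\eta^2$ of the supremum over all words. The empty word has score $0$, so every good word satisfies
$$\|w-v_\pi\|^2+k\eta^2\le R^2+2\eta^2\le2R^2.$$
Keep exactly the words with $k\le2R^2/\eta^2$ and $\|v_\pi\|\le3R$. There are at most $r$ of them, and they include every good word for every $w$. Their maximum score is therefore the supremum over all words. Their scores are bounded in absolute value by $3R^2+\frac12(9R^2+2R^2)\le9R^2$.

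Appending a letter $u$ to $\pi$ increases the score by
$$\eta\langle w-v_\pi,u\rangle-\tfrac12\eta^2(\|u\|^2+1)\ \ge\ \eta\langle w-v_\pi,u\rangle-\eta^2.$$
For a good word the increase is at most $\eta^2$. Thus $|\langle w-v_\pi,q_j\rangle|\le2\eta$ for all $j$, and so $|F(v_\pi)-F(w)|\le4\eta$. Any grid value $\lambda_\pi$ within $2\eta$ of $F(v_\pi)$ now satisfies (3).

For the algorithm, draw the $V_j$ of Lemma 1. Each $q(V_j)$ is the mean of a random vector with second moment at most $2d$. By Chebyshev's inequality, polynomially many samples estimate all these means within $\eta/(6R)$, with probability at least $1-\eta$. Project the estimates onto $\mathbb B_1$. This adds at most $\eta$ to the error in (2) on $\mathbb B_{3R}$. Finally, enumerate the words, estimate all the values $F(v_\pi)$ within $\eta$ with probability at least $1-\eta$, and round them to the grid. ∎

### 4.4 Proofs of the main results

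*Proof of Theorem 2.* Put $\eta=1/\lceil10/\varepsilon\rceil$.

**(a)** Take $q_1,\dots,q_m$ satisfying (2) as the vectors of the bag, and define
$$\psi(s)=\min\Big\{1,\ \inf_{w'\in\mathbb B_R}\big(F(w')+\max_j|s_j-\langle q_j,w'\rangle|\big)\Big\}.$$
This function is $1$-Lipschitz in the maximum norm and takes values in $[0,1]$. By (2), its value at $(\langle q_j,w\rangle)_j$ lies in $[F(w)-\eta,F(w)]$. Also $\ln m\le CQ$.

**(b)** Take the triples of Lemma 2, for which $\ln r\le CR^2Q/\varepsilon^2$. Define
$$x^+=\Big\{\frac{(v_\pi,\ b_\pi)}{10R^2}\Big\}_\pi,\qquad x^-=\Big\{\frac{(v_\pi,\ b_\pi+\eta^2\lambda_\pi)}{10R^2}\Big\}_\pi,\qquad\zeta=\frac{\eta^2}{10R^2}.$$
All scores lie in $[-1,1]$, where the hinge loss is affine. The fraction in the statement therefore equals
$$\eta^{-2}\Big(\max_\pi\big(s_\pi(w)+\eta^2\lambda_\pi\big)-\max_\pi s_\pi(w)\Big).$$
Let $\pi_1$ attain the first maximum and $\pi_0$ the second. The displayed quantity lies between $\lambda_{\pi_0}$ and $\lambda_{\pi_1}$. Both words satisfy the premise of (3), so the error is at most $6\eta$.

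**(c)** We round the scores to a randomly shifted grid, so that $\lambda_\pi$ can be read from a single maximum. Let $A=\lceil10R^2/\eta^2\rceil$, and define the staircase
$$\sigma(s)=\lfloor s\rfloor+\eta^{-1}\big(s-\lfloor s\rfloor-1+\eta\big)_+.$$
It is nondecreasing and $(1/\eta)$-Lipschitz, and $\sigma(s-1)=\sigma(s)-1$. Set
$$\tilde f(s+4Ai)=2\sigma(s)+i\eta\qquad\big(|s|\le A,\ i=0,\dots,1/\eta\big).$$
Extend $\tilde f$ linearly between these intervals and by constants outside them. The slopes between intervals are at most $3$ in absolute value. Hence $\tilde f$ is $(2/\eta)$-Lipschitz and $|\tilde f|\le3A$. Take
$$f_2=\tilde f/(3A),\qquad f_1(s)=\mathrm{dist}(3As,\,2\mathbb Z).$$

Run the algorithm of Lemma 2, and draw an independent $\theta$ uniformly from $[0,1]$. The bag consists of the instances
$$\big(v_\pi/\eta^2,\ \ b_\pi/\eta^2+\theta+4A\lambda_\pi/\eta\big).$$
Here $a_1a_2=2/\eta$, $C_1=R$ and $C_2=3R/\eta^2$, so $B=6R^2/\eta^3$.

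Suppose that the algorithm succeeds, and fix $w$. Put $t_\pi=s_\pi(w)/\eta^2+\theta\in[-A,A]$, and let $\pi_0$ maximize $t_\pi$. The value of $\tilde f$ on instance $\pi$ is $2\sigma(t_\pi)+\lambda_\pi$. With probability $1-\eta$ over $\theta$, the number $N=\sigma(t_{\pi_0})$ is an integer. In that case:

- Instance $\pi_0$ has value $2N+\lambda_{\pi_0}$.
- An instance with $t_\pi<t_{\pi_0}-1$ has value at most $2N-1$.
- Every other instance satisfies the premise of (3) and has value at most $2N+\lambda_\pi$.

The maximum is therefore $2N+\lambda$ for some $\lambda\in[0,1]$ within $6\eta$ of $F(w)$, and the loss is exactly $\lambda$. The exceptional events have total probability at most $4\eta$. The expected error is at most $10\eta\le\varepsilon$. ∎

*Proof of Theorem 1.* The inequality $\mathrm{Pool}_\varepsilon\le\mathrm{MIL}_\varepsilon$ follows from the remark after Definition 2. For parts 2 and 3, start from a flat parametrization and keep its $W$ and $\beta$. Apply Theorem 2(a), respectively 2(c), to each $T_z$. The costs are $O(R^2Q)$ and $O(R^6Q/\varepsilon^8)$.

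For part 1, take a pooled $\varepsilon$-reduction of cost $\kappa$. Let $R=\sqrt{2\kappa}/\varepsilon$ and $s=R/C_1$. Use the weights $sW\subseteq\mathbb B_R$ and the functions
$$T_z(u)=\mathbb E_{\alpha(z)}\,\psi\big(\langle u,v_1\rangle/s,\dots,\langle u,v_r\rangle/s\big).$$
Then $T_z(sw)$ is within $\varepsilon$ of $\ell(z,\beta(w))$, and
$$|\mathbb E\,T_z(sw+g)-T_z(sw)|\le\frac{\mathbb E\max_j|\langle g,v_j\rangle|}{s}\le\frac{C_1C_2\sqrt{2\ln(2r)}}{R}\le\varepsilon.\qquad∎$$

## 5 Examples

### 5.1 New MIL-reducible problems

#### 5.1.1 Stochastic neural networks

**Problem setting:** Fix any network architecture, any measurable loss with values in $[0,1]$, an initialization $w_0$ and a noise level $\sigma_0$. The learner chooses mean weights within distance $\rho\ge\sigma_0$ of $w_0$. It predicts after adding $N(0,\sigma_0^2I)$ noise to them.

This is a $0$-flat parametrization of radius $R=\rho/\sigma_0$. Summing Theorem 2(b) over a sample gives the following.

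**Corollary 2.** Each example can be replaced by one positive and one negative bag, of size $\exp(O(R^2Q/\varepsilon^2))$, with the following guarantee. On every sample, if $w$ minimizes the total hinge loss over $\mathbb B_R$, then $w_0+\sigma_0w$ minimizes the empirical risk of the stochastic network within $2\varepsilon$.

Threshold activations and the zero-one loss are allowed.

#### 5.1.2 MIL with other pooling rules

**Problem setting:** The bag score is any Lipschitz function of the instance scores in the maximum norm. Medians, quantiles and arbitrarily nested maxima and minima are examples.

Combining parts 1 and 3 of Theorem 1 shows that max pooling simulates all these rules.

**Corollary 3.** For $0<\varepsilon\le1/4$, we have $\mathrm{MIL}_{4\varepsilon}\le C\varepsilon^{-16}\,\mathrm{Pool}_\varepsilon^4$, with $p=\infty$ in the target problem.

### 5.2 Limits of MIL-reduction

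Let $\Gamma(s)=\min\{1,(2-32s)_+\}$ be the ramp loss. It equals $1$ for $s\le1/32$ and $0$ for $s\ge1/16$.

#### 5.2.1 Bilinear classification

**Problem setting:** A hypothesis is a pair $(u,u')$ of vectors in the unit ball of $\mathbb R^k$. An example is a $k\times k$ matrix $A$ of operator norm at most $1$, with a label $y\in\{-1,1\}$. The loss is $\Gamma(y\langle u',Au\rangle)$.

**Theorem 3.** For bilinear classification, $\mathrm{Flat}_{1/32}=\Theta(\sqrt k)$ and $\mathrm{Pool}_{1/16}=\Theta(k)$.

The square in part 2 of Theorem 1 is therefore necessary. No choice of feature map, dimension or pooling rule avoids it.

#### 5.2.2 Finite classes

The next proposition shows that the linear dependence in part 1 is also optimal, and that exponentially large bags are needed.

**Proposition 1.**

(a) For the class of all binary functions on $[k]$ with the zero-one loss, $\mathrm{MIL}_0=O(k)$ and $\mathrm{Flat}_{1/4}=\Omega(k)$.

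(b) Let $\mathcal H=[N]$, let the examples be the $s$-element subsets $z\subseteq[N]$, and let $\ell(z,h)=I(h\in z)$. Then $\mathrm{Flat}_\varepsilon=O(\varepsilon^{-2}(1+\ln s))$. If $N$ is large enough in terms of $s$, every $1/4$-reduction to pooled MIL has $rB^2\ge s/20$.

In (b), a reduction with single instances has cost exponential in $\mathrm{Flat}_{1/4}$. A reduction of cost polynomial in $\ln s$ needs bags of size $s^{1-o(1)}$.

#### 5.2.3 $\ell_1$-margin classification

**Problem setting:** The hypotheses are the vectors $h\in\mathbb R^N$ with $\|h\|_1\le1$. The inputs are $x\in\{-1,1\}^N$, and the loss is $\Gamma(y\langle h,x\rangle)$. This is the setting of boosting with $N$ base classifiers.

**Theorem 4.** For $\ell_1$-margin classification, $\mathrm{MIL}_{1/16}\ge\mathrm{Pool}_{1/16}\ge c\sqrt N$.

The Rademacher complexity of this problem is $O(\sqrt{\ln(2N)/n})$ [Mohri et al., 2018]. With capacity parameter $t=\ln N$, the problem has polynomial sample complexity but lies outside $\mathcal C$.

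## 6 Discussion

### 6.1 Related work

**Reductions and completeness:** Complete problems for learning reductions go back to Pitt and Warmuth [1990]. Reductions to large-margin halfspaces, the case $r=1$, were studied by Ben-David et al. [2002] and related to discrepancy by Linial and Shraibman [2009]. Chornomaz et al. [2024] proved that halfspaces are complete for exact reductions of finite binary classes to convex optimization, with dimension as the resource. We know of no earlier characterization for MIL.

**PAC-Bayes bounds:** Gaussian weight noise was used for neural networks by Langford and Caruana [2001] and by Dziugaite and Roy [2017]. Part 1 of Theorem 1 is the usual passage from margins to Gaussian posteriors [Langford and Shawe-Taylor, 2002; McAllester, 2007]. The new direction is its converse.

**Representations of smoothed functions:** The identity $F(w)=\mathbb E[T(g)e^{\langle w,g\rangle-\|w\|^2/2}]$ gives the folklore kernel representation of cost $e^{R^2}$. Measuring a function by the size of its set of gradients is an idea of Eldan [2018]. The words in Lemma 2 adapt perceptron-based covering arguments [Zhang, 2002]. Writing smooth functions as differences of convex functions is classical [Hartman, 1959]. Theorem 2(b) adds that a dimension-free number of affine pieces suffices, for arbitrary $T$.

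**Lower bounds:** The upper bound in Theorem 3 parallels the $O(\sqrt k)$ protocol for the vector-in-subspace problem [Raz, 1999]. Fixing one instance of the bag in Appendix A resembles fixing the proof in Merlin–Arthur lower bounds [Klauck, 2003]. Warmuth and Vishwanathan [2005] showed that kernel methods cannot match multiplicative updates on sparse problems. Theorem 4 gives an obstruction of this kind for bags with arbitrary Lipschitz pooling.

### 6.2 Practical implications

To show that a new problem reduces to MIL, it suffices to check that its loss tolerates weight noise. The bags are then produced from evaluations of the loss. For fixed $R$ and $\varepsilon$, this takes time polynomial in the number of weights. The bags grow exponentially with $R$, as Proposition 1 requires, so the construction is not a practical training method for large networks.

### 6.3 Conclusion and future work

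Under approximate reductions of polynomial cost, MIL is complete for the problems that admit a flat parametrization. For Lipschitz pooling, the worst-case exponent relating cost to $\mathrm{Flat}_\varepsilon$ is exactly $2$. For standard MIL we have shown only that it lies between $2$ and $4$. We have not characterized reducibility with zero error and a single deterministic bag.

## Appendix A: A general lower bound

The idea is to resample a hypothesis through a noisy copy of its weights. The loss changes, so some instance must detect the change in the weights. That instance then detects many nearly independent changes at once, which contradicts a concentration bound.

**Lemma 3.** Let $K\ge12$ and $\Lambda\ge1$. Let $\omega$ be a random variable, let $z=z(\omega)$ be an example, and let $h_1,h_2,\dots$ be hypotheses that are i.i.d. given $\omega$. Assume that $z$ and $h_1$ take finitely many values, and let $\mu$ be the law of $h_1$. Suppose that:

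- **(A)** $\mathbb E\,\ell(z,h_1)\le1/4$.
- **(B)** If $h\sim\mu$ is independent of $z$, then $\Pr[\ell(z,h)<1]\le e^{-K}$.
- **(C)** For every integer $2\le L\le K$, there is an event $\mathcal G$ of probability at least $1-e^{-K}$ such that, for all $f\ge0$,
$$\mathbb E\Big[1_{\mathcal G}\prod_{i=1}^Lf(h_i)\Big]\le\big(\mathbb E_\mu f^\Lambda\big)^{L/\Lambda}.$$

Then $\mathrm{Pool}_{1/16}\ge cK/\Lambda^2$.

*Proof.* Take a pooled $1/16$-reduction, rescaled so that $\|w\|\le1$ and $\|v_j\|\le B$. Choose $w(h)\in\beta^{-1}(h)$. Put $\tau=K/8$ and $L=\lceil512\Lambda^2B^2\rceil$. If $L>K$, the conclusion is immediate, so assume $L\le K$.

*Step 1: resampling.* Let $Y_i=\sqrt\tau\,w(h_i)+g_i$, with fresh standard Gaussian vectors $g_i$. Using fresh randomness, draw $h_i'$ from the conditional law of $h_i$ given $Y_i$. Set
$$\xi_i=w(h_i)-w(h_i'),\qquad S=\sum_{i=1}^L\xi_i.$$
The pairs $(h_i',Y_i)$ and $(h_i,Y_i)$ have the same law, so $g_i'=Y_i-\sqrt\tau\,w(h_i')$ is also standard Gaussian. Since $\sqrt\tau\,\xi_i=g_i'-g_i$, the Cauchy–Schwarz inequality gives
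$$\mathbb E\,e^{\langle a,\xi_i\rangle}\le e^{2\|a\|^2/\tau}\qquad\text{for every fixed }a.\tag{4}$$
Also $\|\xi_i\|\le2$.

*Step 2: the sum is large with substantial probability.* By data processing, the mutual information satisfies $I(z;h_1')\le I(h_1;Y_1)\le\tau/2$. Let $p_0=\Pr[\ell(z,h_1')<1]$. Data processing for this event, together with (B), gives $p_0K-\ln2\le\tau/2$. Hence $p_0\le1/8$, and by (A),
$$\mathbb E[\ell(z,h_1')-\ell(z,h_1)]\ge5/8.$$
Draw the bag $\alpha(z)$ with fresh randomness. Its function $\psi$ is $1$-Lipschitz and $[0,1]$-valued, so
$$\mathbb E\min\Big\{1,\max_j|\langle v_j,\xi_1\rangle|\Big\}\ge\frac58-\frac2{16}=\frac12.$$
The maximum is therefore at least $1/4$ with probability at least $1/4$. For some fixed index and sign, the vector $v=\pm v_j$ satisfies $\Pr[\langle v,\xi_1\rangle\ge1/4]\ge1/(8r)$.

Given $\omega$ and the bag, the $\xi_i$ are i.i.d. By Jensen's inequality, all $L$ inner products $\langle v,\xi_i\rangle$ are at least $1/4$ with probability at least $(8r)^{-L}$. Thus
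$$\Pr\big[\|S\|\ge L/(4B)\big]\ge(8r)^{-L}.\tag{5}$$

*Step 3: concentration for independent copies.* Let $\tilde S$ be a sum of $L$ independent copies of $\xi_1$, and put $\theta=\tau/(32L)$. For a fixed vector $s$ and $0\le\vartheta\le2\theta$, inequality (4) gives
$$\mathbb E\,e^{\vartheta\|s+\xi_1\|^2}\le e^{(\vartheta+8\vartheta^2/\tau)\|s\|^2+4\vartheta}\le e^{(\vartheta+\theta/L)\|s\|^2+8\theta}.$$
Apply this $L$ times, starting from $\vartheta=\theta$. We obtain
$$\mathbb E\,e^{\theta\|\tilde S\|^2}\le e^{8\theta L}=e^{\tau/4}.$$

*Step 4: transfer to $S$.* For an independent standard Gaussian vector $G$, define
$$f_G(h)=\mathbb E\big[e^{\sqrt{2\theta}\langle G,\xi_1\rangle/\Lambda}\,\big|\,h_1=h,\ G\big].$$
By (C) and two applications of Jensen's inequality,
$$\begin{aligned}
\mathbb E\big[1_{\mathcal G}\,e^{\theta\|S\|^2/\Lambda^2}\big]
&=\mathbb E_G\,\mathbb E\Big[1_{\mathcal G}\prod_{i=1}^Lf_G(h_i)\Big]\\
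&\le\mathbb E_G\big(\mathbb E_{\tilde S}\,e^{\sqrt{2\theta}\langle G,\tilde S\rangle}\big)^{1/\Lambda}
\le\big(\mathbb E\,e^{\theta\|\tilde S\|^2}\big)^{1/\Lambda}\le e^{\tau/4}.
\end{aligned}$$
Markov's inequality now gives
$$\Pr\big[\|S\|\ge L/(4B)\big]\le e^{-K}+\exp\Big(\frac\tau4-\frac{\tau L}{512\Lambda^2B^2}\Big)\le2e^{-3K/32}.$$
Comparison with (5) yields $L\ln(16r)\ge3K/32$. Since $L\le513\Lambda^2B^2$, the lemma follows. ∎

## Appendix B: Proof of Theorem 3

*Upper bound on $\mathrm{Flat}$.* Use the weights $w=s(u,u')$, and let $T_z(a,a')=\Gamma(y\langle a',Aa\rangle/s^2)$. Under noise $(g,g')$, the score changes by
$$\frac{\langle u',Ag\rangle+\langle g',Au\rangle}{s}+\frac{\langle g',Ag\rangle}{s^2}.$$
The three terms are uncorrelated and $\|A\|_F^2\le k$. The change therefore has second moment at most $2/s^2+k/s^4$. Since $\Gamma$ is $32$-Lipschitz, $s^2=4096\sqrt k/\varepsilon^2$ gives error at most $\varepsilon$. Hence $\mathrm{Flat}_{1/32}=O(\sqrt k)$.

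*Lower bound on $\mathrm{Pool}$.* We use the following case of Theorem 1(i) of Chen et al. [2015]. Suppose that $X_1,\dots,X_L$ are jointly Gaussian, each is standard in $\mathbb R^k$, and their joint covariance is at most $\Lambda I$. Then, for measurable $f_i\ge0$,
$$\mathbb E\prod_if_i(X_i)\le\prod_i\big(\mathbb Ef_i(X_i)^\Lambda\big)^{1/\Lambda}.\tag{6}$$

Costs are at least $1$, so we may assume that $k$ is large. Let $\omega=M$ be a $k\times k$ matrix with independent standard Gaussian entries. Let $u_1,u_2,\dots$ be independent uniform unit vectors, independent of $M$. Put
$$A=\frac{M}{4\sqrt k},\qquad u_i'=\frac{Mu_i}{2\sqrt k},\qquad y=1.$$
Replace $A$ by $0$ if its operator norm exceeds $1$, and replace $u_i'$ by $0$ if its norm exceeds $1$. Obtain $z$ and $h_i$ by rounding $A$ and $(u_i,u_i')$ to fixed finite nets, fine enough that every score changes by at most $1/64$. We verify Lemma 3 with $K=k/2048$ and $\Lambda=18$.

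**(A)** With probability tending to $1$, no replacement occurs and the unrounded score is $\|Mu_1\|^2/(8k)\ge1/10$. The loss is then zero.

**(B)** The vector $Mu_1$ is standard Gaussian and independent of $u_1$. Condition on $u_1$ and on an independent copy of $A$. Before $u_1'$ is possibly replaced by $0$, the unrounded score is a centered Gaussian of variance at most $1/(4k)$. A loss below $1$ requires this score to exceed $1/64$, which has probability at most $e^{-k/2048}$.

**(C)** Let $\mathcal G$ be the event that the Gram matrix of $u_1,\dots,u_L$ has norm at most $18$. Write $u_i=\tilde g_i/\|\tilde g_i\|$ with independent standard Gaussian vectors $\tilde g_i$. Standard Gaussian tail bounds give
$$\Pr\big[\|[\tilde g_1\cdots\tilde g_L]\|_{\mathrm{op}}>3\sqrt k\big]\le e^{-k/2},\qquad\Pr\big[\|\tilde g_i\|^2<k/2\big]\le e^{-k/16}.$$
Thus $\Pr[\mathcal G]\ge1-e^{-K}$ for large $k$. Given the $u_i$, the joint covariance of the vectors $Mu_i$ is their Gram matrix tensored with $I_k$. On $\mathcal G$ we may therefore apply (6). Averaging over the independent $u_i$ and using Jensen's inequality gives (C).

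Hence $\mathrm{Pool}_{1/16}=\Omega(k)$. Part 2 of Theorem 1 supplies the other two bounds. ∎

## Appendix C: Proof of Proposition 1

Consider a finite class with a $\{0,1\}$-valued loss. Represent the hypotheses by orthonormal vectors. Let the bag of $z$ contain the vectors of the hypotheses with loss $1$, with zero offsets. Max pooling, with clipped identity maps as $f_1$ and $f_2$, reproduces the loss with $B=1$. This proves $\mathrm{MIL}_0=O(k)$ in (a). With part 1 of Theorem 1, it also proves the upper bound in (b).

For the lower bound in (a), let $h$ be uniform on $\{0,1\}^{[k]}$. Choose $w(h)\in\beta^{-1}(h)$ and put $Y=w(h)+g$. Guessing $h(x)=1$ with probability $T_{(x,0)}(Y)$ has error at most $1/4$. The bits of $h$ are independent, so Fano's inequality gives
$$R^2/2\ge I(h;Y)\ge\sum_{x\in[k]}I(h(x);Y)\ge ck.$$

For the lower bound in (b), rescale so that $\|w(h)\|\le1$ and $\|v_j\|\le B$. By Ramsey's theorem, for large $N$ there are distinct $h_1,\dots,h_s,h_1',\dots,h_s'$ whose weight vectors have all pairwise inner products in one interval of length $1/(2s)$. The vectors $\xi_i=w(h_i)-w(h_i')$ satisfy $\|\xi_i\|^2\le4$ and $|\langle\xi_i,\xi_j\rangle|\le1/s$ for $i\ne j$. Their Gram matrix therefore has norm at most $5$.

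For $z=\{h_1,\dots,h_s\}$, the reduction forces $\mathbb E\max_j|\langle v_j,\xi_i\rangle|\ge1/2$ for every $i$. Therefore
$$\frac s4\le\sum_{i=1}^s\sum_{j=1}^r\mathbb E\langle v_j,\xi_i\rangle^2\le5rB^2.\qquad∎$$

## Appendix D: Proof of Theorem 4

Let $k=\lfloor\sqrt N\rfloor$, which we may assume to be large. Index $k^2$ of the coordinates by $[k]\times[k]$. Let $\omega=x$ be uniform on $\{-1,1\}^N$, and let $y=1$. Given $x$, draw each hypothesis as
$$h=\frac1k\sum_{a=1}^kx_{a,J_a}\,\mathbf e_{a,J_a},$$
where the $J_a$ are independent and uniform on $[k]$. We verify Lemma 3 with $K=k/2048$ and $\Lambda=2$.

Condition (A) holds because $\langle h,x\rangle=1$. For an independent $x$, the score is an average of $k$ independent signs, so Hoeffding's inequality gives (B).

For (C), take $\mathcal G$ to be the whole space. Under $\mu$, the pairs $(J_a,x_{a,J_a})$ are independent and uniform on $[k]\times\{-1,1\}$. Write a function of one such pair as $f(j,s)=a_j+b_js$, and define
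$$(Uf)(x_1,\dots,x_k)=\frac1k\sum_jf(j,x_j).$$
Bonami's inequality [O'Donnell, 2014, Chapter 9] states that, for independent uniform signs $x_j$ and $L\ge2$,
$$\Big\|c_0+\sum_jc_jx_j\Big\|_L^2\le c_0^2+(L-1)\sum_jc_j^2.$$
For $2\le L\le k$, it gives
$$\|Uf\|_L^2\le\Big(\frac1k\sum_ja_j\Big)^2+\frac{L-1}{k^2}\sum_jb_j^2\le\|f\|_2^2.$$
By Minkowski's integral inequality, the tensor power $U^{\otimes k}$ is also a contraction from $L_2$ to $L_L$. For every nonnegative function $f$ of the hypothesis,
$$\mathbb E\prod_{i=1}^Lf(h_i)=\|U^{\otimes k}f\|_L^L\le\|f\|_2^L.$$
This is (C), and Lemma 3 gives $\mathrm{Pool}_{1/16}\ge ck$. ∎
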